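# On the Convergence of Ordinal Resource Allocation with Many Users and Short Estimation Periods

Claude

*Autonomous unpublished manuscript*

***Abstract*—The on-line ordinal algorithm of [1], [2] exchanges a resource between the users with the largest and smallest estimated marginal costs. Its known guarantees need an estimation period $f$ that grows without bound. We ask what the exchange process does when $f$ stays fixed and the number $N$ of users grows. We assume finitely many user types, convex costs, a fixed cap on each user's allocation, and errors that are independent across users and periods and nonnegatively dependent within a user. For Gaussian errors with type-dependent variances, competition among users takes the place of long observation. Once one index in the selection rule is changed, the cost per user becomes asymptotically optimal in polynomially many steps. If the optimum is unique, $N\exp\{-(\Gamma+o(1))\sqrt{2f\ln N}\}$ resources remain misplaced, with $\Gamma$ explicit. On a two-type instance, no anonymous rule without extra memory has a better exponent after $N^{1+o(1)}$ steps, even with cardinal data. The unchanged selection rule optimizes a shifted cost, and a common Laplace error law defeats both rules. For regenerative systems with Cramér-type tails and cost differences of order $\gamma$, where $(\ln\ln N/\ln N)^2\ll\gamma\ll1$, the critical period is of order $\ln N/\gamma$ rather than $\ln N/\gamma^2$.**

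***Index Terms*—Convergence, extreme values, ordinal optimization, resource allocation, stochastic optimization.**

## I. Introduction

Cassandras, Dai, and Panayiotou [1] proposed an on-line algorithm for dividing $r$ identical resources among $N$ users whose costs can only be estimated. At step $k$, the system is observed for a period $f(k)$, the estimated marginal costs are ranked, and at most one resource is moved between the two extreme users. In [2], the same authors proved almost sure convergence when $f(k)\ge k^{1+c}$ and, for regenerative systems, when $f(k)\ge c\ln k$ with $c$ large. In both papers, $N$ is fixed and $f(k)\to\infty$.

With $\boldsymbol s=[n_1,\dots,n_N]$ and a cap $K\ge2$, the problem is

$$\text{(RA)}\qquad \min_{\boldsymbol s\in\mathcal S}L(\boldsymbol s)=\sum_{i=1}^N L_i(n_i),\qquad \mathcal S=\Big\{\boldsymbol s:\ \sum_i n_i=r,\ n_i\in\{1,\dots,K\}\Big\}.$$

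Suppose that the period is never increased and that the system is large. The bounds of [2] add up pairwise error probabilities, so they deteriorate as $N$ grows. Indeed, the selected users are eventually those with enormous errors. One might therefore expect the exchanges to become random.

We show that the opposite can happen. The largest of $N$ Gaussian errors is large, but the leading errors lie close together, and a small difference in cost can then decide which user is selected. Our criterion is the cost per user, which is weaker than the exact identification studied in [2]. For finitely many user types and independent users, the contribution is threefold.

1. Under a condition on the tails of the errors, we determine the allocation profile that the process reaches and the exact exponent of its error (Theorem 1). For Gaussian errors, any fixed period suffices after a change of one index in the selection rule.
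2. We show where the effect ends. It disappears for errors such as Laplace or Student errors (Theorem 2). On a Gaussian two-type instance, its exponent is the best possible for anonymous rules without extra memory (Theorem 3).
3. For regenerative systems with Cramér-type tails and small cost differences, skewness acts as an explicit extra price on each type (Theorem 4). This price determines how short the period may be.

Other work on allocation under noise accumulates cardinal observations [3] or makes a single decision from coarse estimates [4]. The process studied here remembers only the current allocation. The closest phenomenon we know is due to Peng and Garg [5], who show that large static matching markets attenuate light-tailed noise and amplify long-tailed noise. The idea that a small memory should react only to extreme observations is due to Hellman and Cover [6], and exponents of order $\sqrt{\ln k}$ appear for Gaussian finite-memory tests in [7]. Those tests use designed thresholds, whereas here the other users supply them. Estimation noise has also been related to the temperature of simulated annealing [8]. Our main difficulty is that the process is not reversible and that, with unequal variances, its types move on polynomially separated time scales.

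Section II proves the general convergence result. Section III treats Gaussian errors and the limits of the effect, and Section IV treats regenerative systems.

## II. Convergence of the Exchange Process with Many Users

Each user has one of finitely many types $c$, with cost $L_c$ and marginal cost $\Delta L_c(n)=L_c(n)-L_c(n-1)$. The costs and $K$ are fixed, and all limits are taken as $N\to\infty$. For a constant $p>0$, there are $N_c\ge pN$ users of type $c$, and $(1+p)N\le r\le(K-p)N$. Hence at least $pN/K$ users can give a resource and at least $pN/K$ can receive one. We write $x\ll y$ for $x/y\to0$, and $x\asymp y$ when the ratio lies between positive constants.

In each period, user $i$ of type $c$ produces the estimates

$$X_i=\Delta L_c(n_i)+\xi_i,\qquad Y_i=\Delta L_c(n_i+1)+\xi_i', \tag{1}$$

the second only if $n_i<K$. With ties broken arbitrarily, let

$$i^*=\arg\max_{i:\,n_i>1}X_i,\qquad j^*=\arg\min_{j:\,n_j<K}Z_j. \tag{2}$$

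One resource moves from $i^*$ to $j^*$ if $X_{i^*}>Y_{j^*}$. The allocation after $k$ steps is $\boldsymbol s_k$.

The *backward rule* takes $Z_j=X_j$. This is the rule of [1], [2], restricted to feasible moves and with its set of candidate users kept full (see Section III for the effect of that set). The *forward rule* takes $Z_j=Y_j$. Neither rule knows the types or the error laws. We make three assumptions.

- *A1:* For every type, $\Delta L_c(1)<\dots<\Delta L_c(K)$.
- *A2:* Given the past, the pairs $(\xi_i,\xi_i')$ are independent, with laws that depend only on $N$, the type, and $n_i$. Each pair satisfies $P[\xi>s,\xi'>t]\ge P[\xi>s]P[\xi'>t]$ for all $s,t$.
- *A3:* There are constants $\kappa_c>0$, $m_c\in\mathbb R$, $a\ge1$, and sequences $b$, $\beta$, $w_c$ with
$$\ln\ln N\ll\beta\ll\ln N,\qquad \max_cw_c=1,\qquad \min_cw_c\ge N^{1-a-o(1)},$$
such that each of the two errors of a type-$c$ user satisfies, for every fixed $t$,
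$$P[\xi>b+t]=\frac{w_c}{N}e^{-\beta\kappa_c(t-m_c)+o(\beta)},\qquad P[\xi<-b+t]=\frac{w_c}{N}e^{\beta\kappa_c(t-m_c)+o(\beta)}. \tag{3}$$

The inequality in *A2* holds for independent errors, equal errors, and jointly Gaussian errors with nonnegative correlation. It implies the same inequality for lower tails. In *A3*, $b$ is the size of the extreme errors, $1/\beta$ is the scale of their spacing, and $m_c$ is the point about which the two tails balance. By monotonicity, (3) is uniform for bounded $t$. Both probabilities in (3) vanish for every $t$, so $b\to\infty$.

Let $E$ be the set of *slots* $e=(c,n)$ with $2\le n\le K$. A type-$c$ user with $n$ resources occupies the slots $(c,2),\dots,(c,n)$. Define the effective marginal costs

$$D_{c,n}=\begin{cases}\Delta L_c(n)+m_c&\text{(forward rule)},\\ \tfrac12[\Delta L_c(n)+\Delta L_c(n-1)]+m_c&\text{(backward rule)}.\end{cases} \tag{4}$$

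Let $x_{c,n}$ be the number of type-$c$ users with $n$ resources, and let $y_{c,n}=\sum_{l\ge n}x_{c,l}$. The *effective cost* is $\hat L(\boldsymbol s)=\sum_{e}D_ey_e$. For the forward rule with $m_c=0$, it differs from $L$ by a constant.

### A. Properties of the Exchange Process

For $e=(c,n)$, let $g_e(u)=P[X>b+u]$ for a type-$c$ user with $n$ resources, and let $h_e(v)=P[Z<-b+v]$ for one with $n-1$ resources. Put $n'=n$ for the forward rule and $n'=n-1$ for the backward rule. For bounded $u,v$, (3) gives

$$g_e(u)=\frac{w_c}Ne^{\beta\kappa_c(\Delta L_c(n)+m_c-u)+o(\beta)},\qquad h_e(v)=\frac{w_c}Ne^{\beta\kappa_c(v-\Delta L_c(n')-m_c)+o(\beta)}. \tag{5}$$

For $B\subseteq E$, set $y(B)=\sum_{e\in B}y_e$ and

$$G_B(u)=\sum_{(c,n)\in B}x_{c,n}\,g_{c,n}(u),\qquad H_B(v)=\sum_{(c,n)\in B}x_{c,n-1}\,h_{c,n}(v).$$

Write $G=G_E$ and $H=H_E$. These definitions make sense for any *profile*, that is, any nonnegative array $x$ with $\sum_nx_{c,n}=N_c$. Let $P_B^+$ and $P_B^-$ be the probabilities that $y(B)$ rises and falls by one in the next step. The following four properties hold for bounded $u,v$ and large $N$.

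**P1)** *If two profiles satisfy $y_e\ge y_e'$ on $B$ and $y_e\le y_e'$ off $B$, then $G_B(u)\ge G_B'(u)$ and $H_B(v)\le H_B'(v)$.*

By *A1* and (5), $g_{c,n}$ increases in $n$ and $h_{c,n}$ decreases in $n$. Substitute $x_{c,n}=y_{c,n}-y_{c,n+1}$, where $y_{c,1}=N_c$ and $y_{c,K+1}=0$. The coefficient of $y_{c,n}$ in $G_B$ is
$$1_B(c,n)g_{c,n}-1_B(c,n-1)g_{c,n-1},$$
which is nonnegative on $B$ and nonpositive off $B$. Its coefficient in $H_B$ is $1_B(c,n+1)h_{c,n+1}-1_B(c,n)h_{c,n}$, which has the opposite signs.

**P2)** *The top slot of $i^*$ lies in $B$ with probability at most $G_B(u)+e^{-G(u)}$. The next slot of $j^*$ lies in $B$ with probability at most $H_B(v)+e^{-H(v)}$.*

Either $X_{i^*}>b+u$, and a union bound applies, or no eligible user exceeds $b+u$. By independence, the latter has probability at most $e^{-G(u)}$. The second bound is proved in the same way.

**P3)** *If $G(u)\le1/4$ and $H(v)\le1/4$, then*
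$$8P_B^-\ge G_B(u)H_{B^c}(v)-N^{-1+o(1)}\min\{G_B(u),H_{B^c}(v)\}.$$

Take users $i\ne j$ such that the top slot $e$ of $i$ is in $B$ and the next slot $e'$ of $j$ is not. Consider three independent events:

- $X_i>b+u$ and, if $n_i<K$, $Z_i\ge-b+v$;
- $Z_j<-b+v$ and $\max\{X_j,Y_j\}\le b+u$;
- no other eligible giver has $X>b+u$, and no other eligible receiver has $Z<-b+v$.

By *A2*, (3), and $b\to\infty$, the first two have probabilities at least $g_e(u)/2$ and $h_{e'}(v)/2$. The third has probability at least $1-G(u)-H(v)\ge1/2$. Together they force a move from $i$ to $j$. Sum over all pairs. The omitted terms $i=j$ are covered by the last term in P3), since every $g_e$ and $h_e$ is at most $N^{-1+o(1)}$.

Next, for a price $\mu\in\mathbb R$, define the profile $x^\mu$ by

$$x^\mu_{c,n}/x^\mu_{c,n-1}=e^{2\beta\kappa_c(\mu-D_{c,n})}. \tag{6}$$

We mark the quantities belonging to it with the superscript $\mu$. Each $y^\mu_e$ is continuous and strictly increasing in $\mu$. For $e=(c,n)$, put

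$$\ell_e(\mu)=2\kappa_c\Big[\sum_{l=2}^{n}(D_{c,l}-\mu)^++\sum_{l=n}^{K}(\mu-D_{c,l})^+\Big].$$

**P4)** *If $D_e>\mu$, then $y_e^\mu\asymp Ne^{-\beta\ell_e(\mu)}$. If $D_e<\mu$, then $N_c-y_e^\mu\asymp Ne^{-\beta\ell_e(\mu)}$.*

Since $D_{c,n}$ increases in $n$, the sequence $x^\mu_{c,n}$ is unimodal, with maximum between $N_c/K$ and $N_c$. Each tail sum is within a factor $K$ of its largest term, and (6) gives that term.

Let $\lambda_N$ be the price with $y^{\lambda_N}(E)=r-N$. By P4) and the bounds on $r$, the sequence $\lambda_N$ is bounded.

### B. Main Convergence Result

The first lemma says that resources flow out of any set of slots that is filled to a higher price than its complement.

*Lemma 2.1:* Fix $\mu$, $\eta>0$, and a nonempty $B\subsetneq E$. Uniformly over allocations with

$$y_e\ge y_e^{\mu+\eta}\ \ (e\in B),\qquad y_e\le y_e^{\mu-\eta}\ \ (e\notin B), \tag{7}$$

we have $P_B^-\ge N^{1-a-o(1)}$ and $P_B^+=o(P_B^-)$.

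*Proof:* Let $\kappa=\min_c\kappa_c$, and let $R$ exceed $|\mu|$ and every $|\Delta L_c(n)+m_c|$ by at least one. Define

$$u=\min\{t\ge-4R:G(t)\le\tfrac14\},\qquad v=\max\{t\le4R:H(t)\le\tfrac14\}.$$

By (5), $G(R)$ and $H(-R)$ vanish, so $u\le R$ and $v\ge-R$. In a type with $w_c=1$, at least half of the users can give or at least half can receive. Hence $\max\{G(-R),H(R)\}\to\infty$, and so $u\ge-R$ or $v\le R$.

Suppose first that $u+v\le2\mu$. Then $v<4R$, since otherwise $u+v\ge3R$. Thus $H(v+1/\beta)>1/4$, and (5) yields

$$H(v)\ge e^{-o(\beta)},\qquad H(v+\eta)\ge e^{\beta\kappa\eta-o(\beta)}. \tag{8}$$

By (4)–(6), every slot satisfies

$$\frac{x^{\mu+\eta}_{c,n-1}\,h_{c,n}(v+\eta)}{x^{\mu+\eta}_{c,n}\,g_{c,n}(u)}=e^{\beta\kappa_c(u+v-2\mu-\eta)+o(\beta)}\le e^{-\beta\kappa\eta+o(\beta)}.$$

Applying P1) to the current profile and $x^{\mu+\eta}$, we obtain

$$H_B(v+\eta)\le H^{\mu+\eta}_B(v+\eta)\le e^{-\beta\kappa\eta+o(\beta)}G_B^{\mu+\eta}(u)\le e^{-\beta\kappa\eta+o(\beta)}G_B(u). \tag{9}$$

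Moreover, $G_B(u)\ge G_B^{\mu+\eta}(u)\ge N^{1-a-o(1)}$, because $x^{\mu+\eta}_{c,n}\ge Ne^{-O(\beta)}$ and $\beta\ll\ln N$.

Since $G_B(u)\le1/4$, (8) and (9) give $H_{B^c}(v)\ge e^{-o(\beta)}$. Then P3) gives $P_B^-\ge e^{-o(\beta)}G_B(u)$. On the other hand, P2) gives
$$P_B^+\le H_B(v+\eta)+e^{-H(v+\eta)}.$$
The first term is $o(P_B^-)$ by (9). The second is smaller than every power of $1/N$, by (8) and $\beta\gg\ln\ln N$.

If $u+v\ge2\mu$, the two sides exchange roles. Now $u>-4R$, so $G(u)\ge e^{-o(\beta)}$ and $G(u-\eta)\ge e^{\beta\kappa\eta-o(\beta)}$. Comparison with $x^{\mu-\eta}$ on $B^c$ gives

$$G_{B^c}(u-\eta)\le e^{-\beta\kappa\eta+o(\beta)}H_{B^c}(v),\qquad H_{B^c}(v)\ge N^{1-a-o(1)}.$$

As before, $P_B^-\ge e^{-o(\beta)}H_{B^c}(v)$ and $P_B^+\le G_{B^c}(u-\eta)+e^{-G(u-\eta)}=o(P_B^-)$. ∎

Lemma 2.1 says nothing about sets that violate (7). We therefore build a piecewise linear barrier on each face of which (7) holds. Barriers of this general kind are used for reaction networks with uncertain rates [9].

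*Lemma 2.2:* Let $\mu_1<\mu_2$. There are $\eta>0$ and prices $\mu(B)\in[\mu_1+\eta,\mu_2-\eta]$, $B\subseteq E$, independent of $N$, with the following property. For large $N$, some set function $\rho(B)=O(N)$ satisfies

$$\begin{aligned}\rho(B)-\rho(B-e)&\ge y_e^{\mu(B)+\eta}+\sqrt N&&(e\in B),\\ \rho(B+e)-\rho(B)&\le y_e^{\mu(B)-\eta}-\sqrt N&&(e\notin B).\end{aligned} \tag{10}$$

*Proof:* Choose an interval $\mathcal I=[\tau-\omega,\tau+\omega]\subset[\mu_1,\mu_2]$ containing no $D_e$. Each $\ell_e$ is affine on $\mathcal I$. Its slope is negative if $D_e>\tau$ and positive if $D_e<\tau$. After shrinking and recentering $\mathcal I$, any two of these functions either coincide or have disjoint ranges. Group the slots with the same function into sets $E_1,\dots,E_J$, with functions $\ell_1<\dots<\ell_J$.

For $e=(c,n)\in E_j$, put $\bar y_e=0$ and $z_j(\mu)=Ne^{-\beta\ell_j(\mu)}$ if the slope is negative. Otherwise put $\bar y_e=N_c$ and $z_j(\mu)=-Ne^{-\beta\ell_j(\mu)}$. By P4), $(y_e^\mu-\bar y_e)/z_j(\mu)\asymp1$. For fixed $\mu'<\mu''$ in $\mathcal I$, one of $|z_j(\mu')|$ and $|z_j(\mu'')|$ is negligible compared with the other, and $z_j$ is increasing. Hence, for large $N$,

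$$\bar y_e+z_j(\mu'')+\zeta\ge y_e^{\mu'},\qquad \bar y_e+z_j(\mu')+\zeta\le y_e^{\mu''} \tag{11}$$

for any $\zeta=O(\sqrt N+\max_{l>j}\max_{\mathcal I}|z_l|)$, since such a $\zeta$ is $o(\min_{\mathcal I}|z_j|)$.

Set $\eta_j=\omega(4|E|)^{-j}$, $k_j=|B\cap E_j|$, and $\tau_j=\tau-\sum_{l\le j}k_l\eta_l$, with $\tau_0=\tau$. Define $\mu(B)=\tau_J$, $\eta=\eta_J/8$, and

$$\rho(B)=\sum_{e\in B}\bar y_e+\sum_{j=1}^J\sum_{k=1}^{k_j}z_j\big(\tau_{j-1}-(k-\tfrac12)\eta_j\big).$$

All the arguments lie in $\mathcal I$. Adding or removing $e\in E_j$ leaves the terms of the earlier groups unchanged and alters those of the later groups by an admissible $\zeta$. Therefore

$$\begin{aligned}\rho(B)-\rho(B-e)&=\bar y_e+z_j(\tau_j+\eta_j/2)+\zeta&&(e\in B),\\ \rho(B+e)-\rho(B)&=\bar y_e+z_j(\tau_j-\eta_j/2)+\zeta&&(e\notin B).\end{aligned}$$

Since $0\le\tau_j-\mu(B)\le\eta_j/4$, we have $\tau_j+\eta_j/2>\mu(B)+\eta$ and $\tau_j-\eta_j/2<\mu(B)-\eta$. Now (11) gives (10). ∎

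Let $d(\boldsymbol s,\boldsymbol s')=\frac12\|\boldsymbol s-\boldsymbol s'\|_1$, the number of resources that must be moved to turn $\boldsymbol s$ into $\boldsymbol s'$.

*Theorem 1:* Suppose that *A1–A3* hold, and fix $\delta>0$. There is a sequence $\epsilon_N\to0$ such that, for large $N$, every initial allocation, and every $k\ge N^{a+\delta}$, the following hold for either rule with probability at least $1-e^{-\sqrt N/2}$.

i) $y_e^{\lambda_N-\epsilon_N}\le y_e(\boldsymbol s_k)\le y_e^{\lambda_N+\epsilon_N}$ for every slot $e$.

ii) $\hat L(\boldsymbol s_k)\le\min_{\mathcal S}\hat L+o(N)$.

iii) If $\hat L$ has a unique minimizer $\boldsymbol s^*$, then

$$d(\boldsymbol s_k,\boldsymbol s^*)=Ne^{-(\Gamma+o(1))\beta},\qquad \Gamma=\min\frac{2(D_{c',n'}-D_{c,n})}{1/\kappa_c+1/\kappa_{c'}}. \tag{12}$$

The minimum is over the slots $(c,n)$ that are occupied in $\boldsymbol s^*$ and the slots $(c',n')$ that are not.

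*Proof:* Take $\rho$ from Lemma 2.2 and let $\psi_B=y(B)-\rho(B)$. Call $B$ *leading* if $\psi_B\ge\max_{B'}\psi_{B'}-\sqrt N$. Comparing a leading $B$ with $B-e$ and $B+e$, and using (10), shows that (7) holds with $\mu=\mu(B)$.

The number $\psi_0=\max\{\psi_\emptyset,\psi_E\}$ does not depend on the allocation. Consider

$$V=\sum_{B\subseteq E}2^{\psi_B-\psi_0},\qquad \pi=N^{1-a-\delta/2}.$$

The terms for $\emptyset$ and $E$ are constant and at most one each. By Lemma 2.1, one step multiplies any other leading term, in expectation, by $1+P_B^+-P_B^-/2\le1-\pi$. Each remaining term is at most $2^{-\sqrt N}V$ and at most doubles. Hence

$$\mathbb E[V_{k+1}\mid\text{past}]\le\big(1-\pi+2^{|E|+1-\sqrt N}\big)V_k+2\pi\le(1-\pi/2)V_k+2\pi.$$

Since $V_0\le2^{O(N)}$, we get $\mathbb EV_k\le5$ for $k\ge N^{a+\delta}$. By Markov's inequality, $\emptyset$ or $E$ is leading at step $k$ with probability at least $1-5\cdot2^{-\sqrt N}$. In that event,

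$$y_e\le y_e^{\mu_2}\ \text{ for all }e,\qquad\text{or}\qquad y_e\ge y_e^{\mu_1}\ \text{ for all }e. \tag{13}$$

It suffices to prove i) for each fixed $\epsilon>0$ in place of $\epsilon_N$, and along subsequences on which $\lambda_N$ has a limit $\lambda$. Take $(\mu_1,\mu_2)=(\lambda+\epsilon/4,\lambda+\epsilon/2)$. The second alternative in (13) contradicts $y(E)=y^{\lambda_N}(E)$, so the first holds and gives the upper bound. The interval $(\lambda-\epsilon/2,\lambda-\epsilon/4)$ gives the lower bound. This proves i).

For ii), every feasible allocation satisfies

$$\hat L-\lambda(r-N)=\sum_e(D_e-\lambda)y_e\ge-\sum_{(c,n)\in E}(\lambda-D_{c,n})^+N_c.$$

By i) and P4), $y_e=o(N)$ when $D_e>\lambda$, and $N_c-y_e=o(N)$ when $D_e<\lambda$. So $\boldsymbol s_k$ attains this bound up to $o(N)$.

For iii), uniqueness forces all users of a type to hold the same number of resources in $\boldsymbol s^*$. It also forces every occupied slot to have a smaller $D_e$ than every vacant slot. Pass to a subsequence on which the occupied set $O$ is fixed. For $\mu$ strictly between the two groups of values, P4) gives

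$$\sum_{e\notin O}y_e^\mu\asymp Ne^{-\beta\phi^+(\mu)},\qquad\sum_{e\in O}(N_c-y_e^\mu)\asymp Ne^{-\beta\phi^-(\mu)},$$

where $\phi^+(\mu)=\min_{e\notin O}2\kappa_c(D_e-\mu)$ and $\phi^-(\mu)=\min_{e\in O}2\kappa_c(\mu-D_e)$.

The difference of the two sums is $y^\mu(E)-(r-N)$. Hence $\lambda_N$ tends to the point where $\phi^+$ and $\phi^-$ cross. Their common value there is the largest $\Gamma$ for which some $\mu$ satisfies
$$D_{c,n}+\Gamma/(2\kappa_c)\le\mu\le D_{c',n'}-\Gamma/(2\kappa_{c'})$$
for all occupied $(c,n)$ and vacant $(c',n')$. This is the value in (12). Finally, $d(\boldsymbol s_k,\boldsymbol s^*)=\sum_{e\notin O}y_e$, so i) completes the proof. ∎

## III. Convergence Under Gaussian Errors and Its Limits

*Corollary 3.1:* Suppose that *A1* and *A2* hold and that the errors of type $c$ are centered Gaussian with variance $\sigma_c^2/f$, where $f>0$ is fixed. Let $\sigma=\max_c\sigma_c$ and $a=\sigma^2/\min_c\sigma_c^2$. Under the forward rule, for each $k\ge N^{a+\delta}$, we have $L(\boldsymbol s_k)=\min_{\mathcal S}L+o(N)$ with probability at least $1-e^{-\sqrt N/2}$. If (RA) has a unique solution $\boldsymbol s^*$, then on the same event

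$$d(\boldsymbol s_k,\boldsymbol s^*)=Ne^{-(\Gamma+o(1))\sqrt{2f\ln N}},\qquad\Gamma=\min\frac{2\sigma\,[\Delta L_{c'}(n')-\Delta L_c(n)]}{\sigma_c^2+\sigma_{c'}^2},$$

with the minimum taken as in (12).

*Proof:* As $t\to\infty$, $\ln P[\pm\xi>t]=-ft^2/(2\sigma_c^2)+O(\ln t)$. So *A3* holds with $m_c=0$ and

$$b=\sigma\sqrt{2\ln N/f},\qquad\beta=\sqrt{2f\ln N},\qquad\kappa_c=\sigma/\sigma_c^2,\qquad w_c=N^{1-\sigma^2/\sigma_c^2}.\qquad∎$$

In the following examples, the *two-type instance* has $K=2$, two types of $N/2$ users each, $r=3N/2$, and $\Delta L_1(2)<\Delta L_2(2)$. Its optimum gives every second resource to type 1. A *balanced start* gives a second resource to half of each type.

*The exponent $a$ cannot be lowered.* Take the two-type instance with $\sigma_1>\sigma_2$ and a balanced start. Until $N/8$ steps have selected a type-2 user, at least $N/8$ type-1 users remain on each level. During this time, P2), with $-u$ and $v$ large constants, shows that a step selects a type-2 user with probability at most $N^{1-a+o(1)}$. Thus $N^{a-o(1)}$ steps are needed to approach $\boldsymbol s^*$.

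*The change of index matters.* Under the same Gaussian assumptions, Theorem 1 shows that the backward rule asymptotically minimizes $\frac12\sum_i[L_i(n_i)+L_i(n_i-1)]$. In the two-type instance, let $(\Delta L_c(1),\Delta L_c(2))$ be $(-3,-2)$ for type 1 and $(-9,-1)$ for type 2. Then $D_{1,2}=-2.5$ and $D_{2,2}=-5$, so the backward rule approaches the worst allocation.

*The candidate set.* In [1], [2], a user leaves the candidate set only when the test $X_{i^*}>Y_{j^*}$ fails. For fixed Gaussian errors and any constant $C$, we have $X_{i^*}>C$ and $Z_{j^*}<-C$ except with probability exponentially small in $N$. So the test fails with exponentially small probability under the forward rule, and also under the backward rule when $\xi_i=\xi_i'$. In these cases, the above conclusions hold with probability tending to one for the process with its candidate set, up to a time exponential in $N$.

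We next show that light tails are essential.

*Theorem 2:* Suppose that *A2* holds with $\xi_i=\xi_i'$, and that all errors have one fixed positive density $\varphi$ with $\sup_{|s-t|\le1}\varphi(s)/\varphi(t)<\infty$. There is an $\epsilon>0$ such that, for large $N$, either rule, any initial allocation, any $\boldsymbol s^*\in\mathcal S$, and all $k\ge N$,

$$P[d(\boldsymbol s_k,\boldsymbol s^*)\le\epsilon N]\le e^{-\epsilon N}.$$

*Proof:* We use the bounded likelihood ratio argument familiar from noisy maximum selection [10]. Interchanging the scores of two eligible users changes their joint density by a bounded factor. There are at least $pN/K$ eligible users, so each is chosen as $i^*$ with probability at most $C/N$. The same holds for $j^*$. The errors are unbounded in both directions, so with probability $1-o(1)$ we have $i^*\ne j^*$ and the test is passed.

Let $d_k=d(\boldsymbol s_k,\boldsymbol s^*)$. At most $d_k$ users hold more than in $\boldsymbol s^*$, and at most $d_k$ hold less. A move increases $d_k$ if the giver is not in the first group and the receiver is not in the second. So for a small $\epsilon'>0$, $d_k$ increases with probability at least $3/4$ whenever $d_k\le\epsilon'N$. It follows that
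$$\mathbb E2^{-d_{k+1}}\le\tfrac78\,\mathbb E2^{-d_k}+2^{1-\epsilon'N},$$
and hence $\mathbb E2^{-d_k}\le(7/8)^k+2^{4-\epsilon'N}$. Markov's inequality gives the result. ∎

The condition on $\varphi$ holds for Laplace and Student densities. It is preserved by averaging independent copies, so no fixed period removes the failure. For the common density $\varphi(t)\propto e^{-|t|^\alpha}$, Theorem 2 applies when $\alpha\le1$. When $\alpha>1$, *A3* holds with $b=(\ln N)^{1/\alpha}$, $\beta=(\ln N)^{1-1/\alpha}$, $\kappa_c=\alpha$, and $m_c=0$. Within this family, the forward rule therefore comes within distance $o(N)$ of a unique optimum exactly when $\alpha>1$.

Could a different use of the same data improve Corollary 3.1? Consider the two-type instance with $\Delta L_2(2)-\Delta L_1(2)=\gamma$ and independent Gaussian errors of fixed variance $\sigma^2/f$. Here $a=1$, $\Gamma=\gamma/\sigma$, and $\beta=\sqrt{2f\ln N}$.

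An *anonymous rule* maps the current allocation and one fresh estimate of $\Delta L_i(2)$ per user to a feasible allocation, and it commutes in law with permutations of the users. It may be randomized, depend on $k$ and on all the parameters, use cardinal values, and move any number of resources. It is not told the types and has no other memory. The forward rule is anonymous.

*Theorem 3:* Fix $A\ge1$ and $\epsilon>0$. From a balanced start, uniformly over anonymous rules and $k\le N^A$,

$$P\big[d(\boldsymbol s_k,\boldsymbol s^*)\ge Ne^{-(\sqrt A+\epsilon)\Gamma\beta}\big]\to1.$$

Thus the exponent $\Gamma$, which the forward rule attains in $N^{1+o(1)}$ steps, cannot be improved in that time.

*Proof:* Each of the two levels holds $N/2$ users, of whom $d_k=d(\boldsymbol s_k,\boldsymbol s^*)$ have the wrong type. So each level has a minority of $q_k=\min\{d_k,N/2-d_k\}$ users. In case of a tie, call the wrong type the minority. Put

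$$Q=\big\lceil Ne^{-(\sqrt A+\epsilon/2)\Gamma\beta}\big\rceil,\qquad M=\min\{q_k,Q\}.$$

Let $\Lambda_j$ be the likelihood ratio of user $j$'s estimate for the minority type against the majority type of its level. Then $\ln\Lambda_j$ is Gaussian with bounded mean and variance $f\Gamma^2$. Call $j$ *extreme* if $\Lambda_j>e^{(\sqrt A+\epsilon/4)\Gamma\beta}$. The number $T_k$ of extreme users at step $k$ satisfies $\mathbb ET_k\le N^{1-A-\epsilon/4}$.

By anonymity, the law of $(q_{k+1},T_k)$ given the past may be computed as if each minority were a uniformly random subset of its level. Disclose all but $M$ members of each minority, chosen at random. Condition on the *data*, namely the disclosed users, the estimates, and the rule's randomization. The hidden minority sets $S$ of the two levels are then independent, with $P[S]\propto\prod_{j\in S}\Lambda_j$.

There is a $c_0>0$ such that, except with probability $e^{-c_0N}$, each level has at least $N/16$ undisclosed users with $\Lambda_j\ge c_0$. Assume this event. Let $U$ be a set of undisclosed, nonextreme users of one level, and let $j\in U$. In any $S\supseteq U$, we can replace $j$ by one of at least $N/16-M$ users outside $S$ with ratio at least $c_0$. Each resulting set contains $U-j$ and arises at most $M$ times. Thus

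$$P[U\subseteq S]\le\frac{M\Lambda_j}{c_0(N/16-M)}P[U-j\subseteq S]\le(\sqrt2-1)P[U-j\subseteq S]$$

for large $N$. Hence any data-determined set $W$ of such users satisfies

$$\mathbb E[2^{|W\cap S|}\mid\text{data}]=\sum_{U\subseteq W}P[U\subseteq S]\le2^{|W|/2}. \tag{14}$$

Let $2q'$ be the number of users who end the step on a level where their type was the minority. Then $q_{k+1}=\min\{q',N/2-q'\}$. On each level, let $W$ consist of the undisclosed, nonextreme users who move. Counting the hidden minority users who stay and the majority users who move gives

$$2q'\ge\sum_{\text{levels}}\big(M+|W|-2|W\cap S|\big)-T_k.$$

By (14), $\mathbb E[2^{-q'-T_k/2}\mid\text{data}]\le2^{-M}$. Taking $W$ to consist of the users who stay instead gives the same bound for $N/2-q'$.

If $q_k\ge Q$, then $M=Q$ and we add the two bounds. If $q_k<Q$, then $q'$ is within $Q$ of the number of users leaving each level, which the data determine. The data then single out one of $q'$ and $N/2-q'$ as exceeding $Q$, and only the bound for the other is needed. In both cases, since $e^{-c_0N}\le2^{-Q}$,

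$$\mathbb E\big[2^{-\min\{q_{k+1},Q\}-T_k/2}\mid\text{past}\big]\le2^{-\min\{q_k,Q\}}+3\cdot2^{-Q}.$$

With $T=\sum_{l<k}T_l$ and $q_0=N/4\ge Q$, iteration gives
$$\mathbb E\,2^{-\min\{q_k,Q\}-T/2}\le(3k+1)2^{-Q}.$$
Also, $\mathbb ET\le N^{1-\epsilon/4}=o(Q)$. So, with probability tending to one, $q_k+T/2\ge3Q/4$ and $T\le Q/2$. Then $d_k\ge q_k\ge Q/2$, which proves the claim. ∎

## IV. Convergence of the Process for Regenerative Systems

In the regenerative setting of [2], an error is a time average over a period $f$, and its far tails are not Gaussian. We now let the marginal costs be $\gamma\Delta L_c(n)$, where $\gamma$ and $f$ depend on $N$. A union bound such as those in [2] then calls for $f$ of order $\ln N/\gamma^2$. In place of *A3*, we assume a Cramér expansion.

- *A4:* For each type there is a function
$$I_c(t)=\frac{t^2}{2\sigma_c^2}-\frac{\chi_ct^3}{6\sigma_c^6}+\cdots,$$
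analytic near zero, such that each error of a type-$c$ user satisfies, whenever $t\downarrow0$ and $ft^2\to\infty$,
$$\ln P[\pm\xi>t]=-(1+O(\gamma))fI_c(\pm t)+O(\ln(ft^2)).$$

Here $\sigma_c^2>0$ and $\chi_c$ are the second and third cumulants per unit time. For centered i.i.d. averages with a finite moment generating function near zero, *A4* is a consequence of Cramér's theorem [11, Ch. VIII]. By [12, Theorem 1], it also holds if
$$\mathbb Ee^{zf\xi}=e^{fU_1(z)+U_2(z)}(1+O(e^{-cf}))$$
uniformly near $z=0$ in the complex plane, with $U_1,U_2$ analytic, $U_1'(0)=0$, and $U_1''(0)>0$. The Perron–Frobenius theorem gives this form for nondegenerate centered time averages of an irreducible finite continuous-time Markov chain, such as a finite-buffer Markovian queue. The factor $1+O(\gamma)$ is not needed in these cases. It allows the error law to vary with $n_i$ on the same scale as the costs.

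*Theorem 4:* Suppose that *A1*, *A2*, and *A4* hold. Let $\sigma=\max_c\sigma_c$ and $\beta=\gamma\sqrt{2f\ln N}$, and assume that

$$\ln\ln N\ll\beta\ll\ln N,\qquad\frac{\ln N}{\gamma f}\to\theta\in[0,\infty).$$

Then, after costs and errors are divided by $\gamma$, Theorem 1 applies with

$$\kappa_c=\frac{\sigma}{\sigma_c^2},\qquad a=\frac{\sigma^2}{\min_c\sigma_c^2},\qquad m_c=\frac{\theta\sigma^2\chi_c}{3\sigma_c^4}. \tag{15}$$

In particular, if $\theta=0$, the forward rule solves (RA) up to a cost of $o(\gamma N)$.

*Proof:* The hypotheses give $\gamma=(\beta/\ln N)^2\ln N/(2\gamma f)\to0$ and $\ln N/f\to0$. Let $\bar I_c(t)=[I_c(t)+I_c(-t)]/2$, and choose the small $t_0>0$ with $f\min_c\bar I_c(t_0)=\ln N$. Then $t_0\sim\sigma\sqrt{2\ln N/f}$, so

$$\gamma\ll t_0\ll1,\qquad f\gamma t_0\sim\sigma\beta,\qquad t_0^2/\gamma\to2\sigma^2\theta.$$

For fixed $t$, Taylor expansion gives

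$$\begin{aligned}fI_c(\pm t_0+\gamma t)&=f\bar I_c(t_0)\pm\frac{f\gamma t_0}{\sigma_c^2}\Big(t-\frac{\chi_ct_0^2}{6\sigma_c^4\gamma}\Big)+O\big(ft_0^5+f\gamma t_0^2+f\gamma^2\big)\\&=f\bar I_c(t_0)\pm\beta\kappa_c(t-m_c)+o(\beta).\end{aligned}$$

The remainders in *A4* are $O(\gamma ft_0^2)$ and $O(\ln\ln N)$, and both are $o(\beta)$. Therefore $\xi/\gamma$ satisfies (3) with $b=t_0/\gamma$ and $w_c=Ne^{-f\bar I_c(t_0)}$. These weights have maximum one and equal $N^{1-\sigma^2/\sigma_c^2+o(1)}$, so *A3* holds. ∎

When $(\ln\ln N/\ln N)^2\ll\gamma\ll1$, Theorem 4 shows that the forward rule is asymptotically optimal throughout the range

$$\frac{\ln N}{\gamma}\ll f\ll\frac{\ln N}{\gamma^2}.$$

The lower end is sharp in general. In the two-type instance, take $\Delta L_2(2)-\Delta L_1(2)=1$, $\sigma_1=\sigma_2=1$, $\chi_1=1$, $\chi_2=0$, and $f=\ln N/(6\gamma)$. Then $m_1=2$ and $m_2=0$, so the process approaches the worst allocation.

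Finally, note that the reliability of a single comparison does not determine the outcome. In the last example with $\gamma=(\ln N)^{-1/2}$, we have $\gamma^2f\to\infty$. Each given comparison between the two types is then correct with probability tending to one, yet the process fails. With $\gamma=(\ln N)^{-3/2}$ and $f=(\ln N)^{11/4}$, a typical error of order $f^{-1/2}$ is far larger than the cost differences, yet the process succeeds.
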